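\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\inlinesection}[1]{\textbf{{#1}.}}
\newcommand{\E}{\mathbb{E}\hspace{0.3mm}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\WW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\tworeg}{\hat\beta_{\text{2REG}}}
\newcommand{\ols}{\hat\beta_{\text{OLS}}}
\begin{document}

\title{The Exact Number of Folds Required by\\ Two-Stage Ridge Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Two-stage ridge regularization shrinks ordinary least squares (OLS) according to an estimate of its covariance, which in time series is computed from a small number of folds. We determine how many folds ensure that it has no larger Bayes risk than OLS, whatever the true covariance. With $p$ covariates, a quadratic loss $Q$ and the normal fold errors of a long stationary series, the answer is exactly $2+\frac12(p+\sqrt{\tr Q\,\tr Q^{-1}})$, rounded up. We also find the exact range of penalties for which the guarantee holds. For squared error the threshold is $p+2$. It becomes $2p+2$, for $p\geq3$, if the fold errors are only independent and symmetric. Without symmetry, no number of folds suffices once $p$ is large.

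\section{Introduction}

Buchweitz, Ahal, Papish and Adini \cite{source} regularize an estimator by combining a prior with its sampling distribution, a method they call two-stage regularization (2REG); see also \cite{muller}. For OLS and a normal prior this gives the 2REG ridge estimator
\begin{align}\label{intro_2reg}
    \tworeg \ = \ (I+\lambda\hat C)^{-1}\ols,
\end{align}
where $\hat C$ estimates the covariance $C$ of $\ols$. To allow for autocorrelation, they compute $\hat C$ from $\Omega$ contiguous folds of the series. Folds have to be long, so there are few of them, and $\hat C$ is noisy. Their experiments show that this matters. With an unregularized $\hat C$, 2REG ridge is nearly optimal in simulations with $p=10$ covariates and $\Omega=20$, yet it has negative out-of-sample $r^2$ on stock data with $p=\Omega=10$.

We ask how many folds guarantee that (\ref{intro_2reg}) does no harm. Scale the prior to be $\NN(0,I)$, so that $\lambda=1$ is the Bayes penalty, and measure an error $\delta$ by $\delta^TQ\delta$. Call a penalty \textit{safe} if the risk of (\ref{intro_2reg}), averaged over the prior, is at most that of OLS for every $C$. For normal fold errors and the unbiased $\hat C$, we prove that the Bayes penalty is safe if and only if
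\begin{align}\label{intro_threshold}
    \Omega \ \geq \ p_Q+2, \qquad\text{where}\qquad p_Q \ = \ \frac{p+\sqrt{\tr Q\cdot\tr Q^{-1}}}{2}.
\end{align}
In that case the safe penalties are exactly $\lambda\leq2(\Omega-1)/(\Omega+p_Q)$. For squared estimation error $p_Q=p$. For prediction error $Q$ is the second moment matrix of the covariates, and $p_Q$ measures what their collinearity costs in folds.

The question is in the tradition of Graybill and Deal \cite{graybill}, who asked for which sample sizes two scalar means, weighted by estimated variances, always improve on each mean alone. Here the prior plays the second sample, and its covariance is known. Chiou and Cohen \cite{chiou} showed that the multivariate Graybill--Deal estimator fails to improve in the order of covariance matrices, and Loh \cite{loh} derived alternatives under an invariant loss, whose risk he evaluated by simulation. Exact dominance results of James--Stein type concern other estimators, which shrink by a factor depending on $\ols$ itself \cite{chetelat,maruyama}. Formula (\ref{intro_2reg}) is also one update of an ensemble Kalman filter. There, the cost of estimating the covariance has been described by expansions in the ensemble size \cite{furrer,sacher} and by non-asymptotic bounds that hold up to constants \cite{ghattas}. We know of no earlier necessary and sufficient condition for (\ref{intro_2reg}) under a given quadratic loss in dimension above one.

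Necessity of (\ref{intro_threshold}) follows from an expansion at small $C$. The work lies in showing that no other $C$ is worse. For general $Q$ the matrix $(I+\lambda\hat C)^{-1}$ is not a contraction in the norm of the loss, and we shall see that it can inflate the variance of a coefficient without bound. We therefore bound the gain or loss of each coefficient separately, in a form which allows the gains to be set against the losses.

Section \ref{section_ts} reduces the time series problem to a finite model, and section \ref{section_safe} proves the threshold. Section \ref{section_cov} applies it to the covariance estimators of \cite{source}. Section \ref{section_hetero} drops normality and stationarity, and section \ref{section_designs} returns to the two experiments. The longer computations are in the appendices.

\section{Time Series with Few Folds}\label{section_ts}

Throughout, $\Omega\geq2$ and $Q$ is symmetric positive definite. We work in the following model, in which $\xi_\omega$ is the contribution of fold $\omega$ to the OLS error.

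\begin{defi}\label{defi_model}
In the \textit{fold model}, $\beta\sim\NN(0,I)$ and $\xi_1,..,\xi_\Omega$ are independent vectors in $\mathbb{R}^p$ with mean zero and finite variances, and
$$
e=\sum_{\omega}\xi_\omega, \qquad \ols=\beta+e, \qquad \hat C=\frac{\Omega}{\Omega-1}\sum_{\omega}\Big(\xi_\omega-\frac e\Omega\Big)\Big(\xi_\omega-\frac e\Omega\Big)^T.
$$
The risk of an estimator $\hat\beta$ is $\E(\hat\beta-\beta)^TQ(\hat\beta-\beta)$. The model is \textit{normal} if $\xi_\omega\sim\NN(0,C/\Omega)$ for all $\omega$. A penalty $\lambda>0$ is \textit{safe} if, in the normal model with any positive definite $C$, the risk of (\ref{intro_2reg}) is at most that of $\ols$.
\end{defi}

The estimator $\hat C$ is unbiased for the covariance of $e$. A prior covariance $\Gamma$ reduces to the identity by a change of variables, which replaces $Q$ with $\Gamma^{1/2}Q\Gamma^{1/2}$.

The normal model is the usual limit for a fixed number of long blocks \cite{bester,ibragimov}. Let $y=X\beta+\varepsilon$ have $n$ rows, divided into folds $(X_\omega,y_\omega,\varepsilon_\omega)$. Two covariance estimators are proposed in \cite{source}. The first, $\hat C_{\text{boot}}$, is the covariance of OLS when $\Omega$ folds are drawn with replacement; we ignore Monte Carlo error. The second is
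$$
\hat C_{\text{cv}} \ = \ (X^TX)^{-1}\Big(\sum_\omega X_\omega^T\hat\varepsilon_\omega\hat\varepsilon_\omega^TX_\omega\Big)(X^TX)^{-1},
$$
where $\hat\varepsilon_\omega$ is the residual on fold $\omega$ of the OLS fit to the other folds.

\begin{prop}\label{prop_limit}
Fix $\Omega$ and positive definite $H,V$. Suppose that, as $n\to\infty$,
\begin{enumerate}
\item $X_\omega^TX_\omega/n\to H/\Omega$ in probability, for every $\omega$.
\item $\sqrt n\beta$ and the vectors $X_\omega^T\varepsilon_\omega/\sqrt n$ converge jointly in distribution to independent vectors with laws $\NN(0,I)$ and $\NN(0,V/\Omega)$, respectively.
\end{enumerate}
Compute $\tworeg$ with penalty $n\lambda$. Then $\sqrt n(\tworeg-\beta)$ converges in distribution to the error of (\ref{intro_2reg}) in the normal model with $C=H^{-1}VH^{-1}$. The penalty in the limit is $\lambda(\Omega-1)/\Omega$ if $\hat C_{\mathrm{boot}}$ is used, and $\lambda\Omega/(\Omega-1)$ if $\hat C_{\mathrm{cv}}$ is used.
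\end{prop}

\begin{proof}
Let $\xi_\omega$ be the limit of $H^{-1}X_\omega^T\varepsilon_\omega/\sqrt n$. The following limits hold jointly, by continuous mapping. The scaled OLS error tends to $e$, and on a resample it tends to the sum of the resampled $\xi_\omega$. Hence $n\hat C_{\text{boot}}\to\frac{\Omega-1}{\Omega}\hat C$. Likewise,
$$
\sqrt n(X^TX)^{-1}X_\omega^T\hat\varepsilon_\omega \ \longrightarrow \ \xi_\omega-\frac{e-\xi_\omega}{\Omega-1} \ = \ \frac{\Omega}{\Omega-1}\Big(\xi_\omega-\frac e\Omega\Big),
$$
so $n\hat C_{\text{cv}}\to\frac{\Omega}{\Omega-1}\hat C$. Substitute in (\ref{intro_2reg}).
\end{proof}

The assumptions amount to a law of large numbers and a central limit theorem, with effects of the order of their standard errors. Strict exogeneity is not needed. Whenever we speak of risk for a time series, we mean the risk of this limit law.

\section{Safe Regularization}\label{section_safe}

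\begin{theorem}\label{thm_main}
Let $\lambda^*=2(\Omega-1)/(\Omega+p_Q)$.
\begin{enumerate}
\item No penalty $\lambda>\lambda^*$ is safe.
\item If $\Omega\geq p_Q+2$, or if $Q$ is a multiple of $I$, every penalty $\lambda\leq\lambda^*$ is safe.
\end{enumerate}
In particular, the Bayes penalty $\lambda=1$ is safe if and only if $\Omega\geq p_Q+2$.
\end{theorem}

We first fix notation. Let $m=\Omega-1$, $L=m/\lambda$ and $D=C/L$. Then $T=\lambda\hat C$ has the Wishart law $\WW_p(m,D)$ and is independent of $e$. Denote
$$
R=(I+T)^{-1},\qquad M=I-R=TR,\qquad a=\tr M,\qquad b=\tr M^2.
$$
The error of $\tworeg$ is $Re-M\beta$. The risk of OLS minus that of 2REG is therefore $\tr(QG)$, where
\begin{align}\label{eq_gain}
    G \ = \ L\big(D-\E[RDR]\big)-\E[M^2].
\end{align}
The prior enters only through $\E\beta\beta^T=I$. Since $p_Q$ is invariant under rotations, we take $D=\diag(d_1,..,d_p)$. The law of $T$ is then invariant under sign changes of the coordinates, so $G$ is diagonal.

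The proof uses four lemmas. The first is a case of Buzano's inequality \cite{buzano}, and accounts for the form of $p_Q$.

\begin{lemma}\label{lemma_trace}
For symmetric $B$ we have $\tr(QB)\tr B\leq p_Q\tr(QB^2)$. Equality holds at $B_0=I/\sqrt{\tr Q}+Q^{-1}/\sqrt{\tr Q^{-1}}$.
\end{lemma}
\begin{proof}
Equip the symmetric matrices with the inner product $\langle A,B\rangle=\tr(QAB)$, and let $c=\sqrt{\tr Q\tr Q^{-1}}$. The two summands $U_1,U_2$ of $B_0$ are unit vectors with $\langle U_1,U_2\rangle=p/c$. Hence
$$
\tr(QB)\tr B \ = \ c\langle B,U_1\rangle\langle B,U_2\rangle \ \leq \ \frac c4\langle B,U_1+U_2\rangle^2 \ \leq \ \frac{c+p}{2}\langle B,B\rangle,
$$
with equality at $B=U_1+U_2$.
\end{proof}

The second consists of two cases of Stein--Haff integration by parts \cite{haff}. A \textit{weight} is a bounded measurable function $w(T)$ depending only on the eigenvalues of $T$. Its gradient is the symmetric matrix satisfying $dw=\tr(\nabla w\,dT)$.

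\begin{lemma}\label{lemma_stein}
Let $w$ be a weight which is either smooth with bounded gradient, or a Lipschitz, piecewise smooth function of $a$. Then
\begin{align}
\E[wM] \ &= \ D\,\E\big[w\{(m-a)R-MR\}+2(\nabla w)M\big],\label{eq_stein1}\\
\E[wM^2] \ &= \ D\,\E\big[w\{(m-1-b)MR+2MR^2+(a-b)R^2\}+2(\nabla w)M^2\big].\label{eq_stein2}
\end{align}
\end{lemma}

The third says that noisier coefficients are shrunk more, under any weighting of the spectrum.

\begin{lemma}\label{lemma_order}
Let $\Phi=w_1M+w_2MR-w_3MR^2$, where the weights satisfy $w_3\geq0$ and $w_1\geq\max\{|w_2|,|w_2-w_3|\}$. If $d_i\geq d_j$, then $\E\Phi_{ii}\geq\E\Phi_{jj}$.
\end{lemma}

The fourth is the main estimate. It bounds the gain of one coefficient by comparing its weighted shrinkage with the total.

\begin{lemma}\label{lemma_row}
Suppose $2\leq p\leq m-2$ and $L=(m+1+N)/2$, where $0<N\leq m-1$. Define
$$
W \ = \ \frac{m-1+\min\{a,1\}}{m-1-a}, \qquad \nu_i \ = \ \E[WM_{ii}].
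$$
Then $G_{ii}\geq d_i\big(N\nu_i-\sum_j\nu_j\big)$ for every $i$.
\end{lemma}

Lemmas \ref{lemma_stein}--\ref{lemma_row} are proved in appendix \ref{appendix_wishart}.

\begin{proof}[Proof of theorem \ref{thm_main}]
\textit{Necessity.} Take $D=tB_0$ and let $t\to0$. We have $\|M-T\|\leq\|T\|^2$, $\E T=mD$ and $\E T^2=m(m+1)D^2+mD\tr D$. As $D-RDR=DM+MD-MDM$, equation (\ref{eq_gain}) and lemma \ref{lemma_trace} give
$$
\tr(QG) \ = \ mt^2\,(2L-m-1-p_Q)\tr(QB_0^2)+O(t^3).
$$
A safe penalty thus has $2L\geq m+1+p_Q$, that is $\lambda\leq\lambda^*$.

For sufficiency it is enough to treat $\lambda=\lambda^*$, or $L=(m+1+p_Q)/2$. Indeed, if $\tr(QG)\geq0$ for all $D$ at one value of $L$, then $\tr\big(Q(D-\E[RDR])\big)\geq0$ for all $D$, so increasing $L$ preserves the inequality.

\textit{Sufficiency for $Q=I$.} Let $F=(M+MR)/2=(I-R^2)/2$, and note that $MR\preceq F$. The trace of (\ref{eq_stein2}) with $w=1$, together with $a-b=\tr(MR)$, gives
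$$
\E b \ \leq \ (m+1)\tr(D\,\E F)+\tr D\cdot\tr\E F.
$$
By lemma \ref{lemma_order} the diagonal of $\E F$ is ordered like that of $D$. Chebyshev's sum inequality then bounds the last term by $p\tr(D\,\E F)$. Therefore $\E b\leq2L\tr(D\,\E F)=L\tr(D-\E[RDR])$, as required.

\textit{Sufficiency for other $Q$.} If $Q$ is not a multiple of $I$, then $p\geq2$ and $p_Q>p$ by Cauchy--Schwarz. We assume $p_Q\leq m-1$, so $p\leq m-2$ and lemma \ref{lemma_row} applies with $N=p_Q$. We claim that
\begin{align}\label{eq_two_orders}
d_i\geq d_j \qquad\Longrightarrow\qquad \nu_i\geq\nu_j \quad\text{and}\quad \nu_i/d_i\leq\nu_j/d_j.
\end{align}
The first inequality is lemma \ref{lemma_order} for $\Phi=WM$. For the second, let $\dot W$ be the derivative of $W$ in $a$, so that $\nabla W=\dot WR^2$. By (\ref{eq_stein1}),
$$
\nu_i/d_i \ = \ \E[W(m-a)]-\E\Phi_{ii}, \qquad \Phi=W(m-a)M+WMR-2\dot WMR^2.
$$
Here $m-a\geq m-p\geq2$ and
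$$
0 \ \leq \ \frac{\dot W}{W} \ \leq \ \frac1{m-1}+\frac1{m-1-a} \ \leq \ \frac32.
$$
Thus $\max\{W,|W-2\dot W|\}\leq2W\leq W(m-a)$, and lemma \ref{lemma_order} proves the claim.

Let $\gamma=\sum_j\nu_j/N$. Let $h$ be the largest value of $d_j/\nu_j$ among indices with $\nu_j<\gamma$, or zero if there are none. By (\ref{eq_two_orders}), $d_i/\nu_i\geq h$ whenever $\nu_i>\gamma$. Consequently, for every $i$,
$$
G_{ii} \ \geq \ Nd_i(\nu_i-\gamma) \ \geq \ Nh\nu_i(\nu_i-\gamma).
$$
Multiply by $Q_{ii}$ and sum. With $B=\diag(\nu_1,..,\nu_p)$ we obtain
$$
\tr(QG) \ \geq \ h\big\{p_Q\tr(QB^2)-\tr(QB)\tr B\big\},
$$
which is nonnegative by lemma \ref{lemma_trace}.
\end{proof}

A pair of orderings like (\ref{eq_two_orders}) is known for the spatial sign covariance matrix \cite{durre}.

\inlinesection{Variance of a single coefficient}

With known $C$, raising the 2REG penalty lowers the variance of every coefficient \cite{source}. With estimated $C$ this fails for any number of folds, much as in \cite{chiou}. Note that the variance of the first entry of $\tworeg$, given $\beta$, is at least $\E(Re)_1^2$.

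\begin{prop}\label{prop_variance}
In the normal model with $p\geq2$ and $\lambda>0$, the ratio $\sup_C\E(Re)_1^2/C_{11}$ exceeds one. It is at least $(\Omega-2)/(\Omega-p-1)$ if $\Omega\geq p+2$, and it is infinite if $\Omega\in\{p,p+1\}$. For every $\Omega$ there is a loss $Q$ under which no penalty is safe.
\end{prop}

The proof is in appendix \ref{appendix_wishart}. Some condition on $Q$ is thus needed in part 2 of theorem \ref{thm_main}. When $\Omega<p_Q+2$ and $Q$ is not a multiple of $I$, the theorem excludes all $\lambda>\lambda^*$, and with them the Bayes penalty. We do not determine which smaller penalties are safe in that case.

\section{Covariance Estimators}\label{section_cov}

\inlinesection{Bootstrap and cross validation}

By proposition \ref{prop_limit}, theorem \ref{thm_main} applies as stated to $\frac{\Omega}{\Omega-1}\hat C_{\text{boot}}$ and to $\frac{\Omega-1}{\Omega}\hat C_{\text{cv}}$. Without these corrections the thresholds shift.

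\begin{cor}\label{cor_estimators}
In the setting of proposition \ref{prop_limit}, the Bayes penalty is safe with $\hat C_{\mathrm{cv}}$ if and only if $\Omega+2/\Omega\geq p_Q+4$. With $\hat C_{\mathrm{boot}}$, the condition $\Omega\geq p_Q$ is necessary and $\Omega\geq p_Q+2$ is sufficient. For $Q=I$ the exact conditions are $\Omega\geq p+4$ and $\Omega\geq p$, respectively.
\end{cor}
\begin{proof}
Compare $\Omega/(\Omega-1)$ and $(\Omega-1)/\Omega$ with $\lambda^*$ in theorem \ref{thm_main}, noting that $\lambda^*\geq1$ is equivalent to $\Omega\geq p_Q+2$.
\end{proof}

\inlinesection{PCA denoising}

A further proposal of \cite{source} is to shrink the off-diagonal entries of $\hat C$ in the principal component basis of the covariates. We treat that basis as fixed. Both estimation error and prediction error are diagonal in it, and for such losses full denoising removes the dependence on the dimension.

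\begin{cor}\label{cor_pca}
Fix an orthonormal eigenbasis of $Q$, and replace $\hat C$ by its diagonal part in that basis. Then $\lambda$ is safe if and only if $\lambda\leq2(\Omega-1)/(\Omega+1)$. Three folds make the Bayes penalty safe.
\end{cor}
\begin{proof}
The risk is a positive combination of the risks of $p$ one-dimensional normal fold models, which coincide when $C$ is a multiple of $I$. Apply theorem \ref{thm_main} with $p=1$.
\end{proof}

\inlinesection{Ensemble covariance}

Suppose a state and $\Omega$ ensemble members are drawn independently from one normal law in $\mathbb{R}^p$, and the state is observed with independent $\NN(0,I)$ noise. Update the ensemble mean using the Kalman gain of the sample covariance. The error is distributed as that of (\ref{intro_2reg}) with $\lambda=\Omega/(\Omega+1)$. By theorem \ref{thm_main}, the update does not increase mean squared error, whatever the forecast covariance, if and only if $\Omega\geq p+1$.

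\section{Heterogeneous Folds}\label{section_hetero}

Volatility may change between folds, and tails may be too heavy for a normal approximation. We therefore return to the general fold model. It holds exactly for a fixed design whose folds have equal Gram matrices and independent noise, with $\xi_\omega=(X^TX)^{-1}X_\omega^T\varepsilon_\omega$. Now $\hat C$ and $e$ may be dependent.

\begin{theorem}\label{thm_hetero}
Let $Q=I$, $\lambda=1$ and $p\geq3$.
\begin{enumerate}
\item The risk of $\tworeg$ is at most that of $\ols$ in every fold model with symmetrically distributed $\xi_1,..,\xi_\Omega$, if and only if $\Omega\geq2p+2$.
\item There is a constant $p_0$ such that for every $p>p_0$ and every $\Omega$, the risk of $\tworeg$ exceeds that of $\ols$ in some fold model with bounded $\xi_1,..,\xi_\Omega$.
\end{enumerate}
\end{theorem}

Protection against arbitrary heteroscedasticity and symmetric heavy tails thus costs exactly $p$ more folds. The proof, in appendix \ref{appendix_hetero}, conditions on the folds up to sign, as Eaton and Efron \cite{eaton} did for Hotelling's statistic. It gives $p_0=68000$, which we have not tried to reduce.

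\section{The Simulation and Real Data Designs}\label{section_designs}

The simulations of \cite{source} use $\hat C_{\text{boot}}$ with $Q=I$, $p=10$ and $\Omega=20$. This is twice the threshold of corollary \ref{cor_estimators}, and in the limit model every penalty up to $4/3$ of the Bayes penalty is safe.

Their stock data study uses $\Omega=10$ and prediction error. Its covariates are the one-day and five-day returns of five stocks. If daily returns are idealized as centered and serially uncorrelated with covariance $\Sigma$, then
$$
Q \ = \ \begin{pmatrix}1&1\\1&5\end{pmatrix}\otimes\Sigma, \qquad \tr Q\tr Q^{-1} \ = \ 9\tr\Sigma\tr\Sigma^{-1} \ \geq \ 225.
$$
Hence $p_Q\geq12.5$, and safety of the Bayes penalty requires at least thirteen folds. Moreover, $\Omega=p$ is one of the two cases of unbounded variance inflation in proposition \ref{prop_variance}.

The two designs thus lie on opposite sides of the threshold, in agreement with the reported outcomes. This comparison is only indicative, because \cite{source} also normalize $\hat C$ by a trace and tune the penalty, and our results cover neither step.

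\appendix

\section{Proofs for Normal Folds}\label{appendix_wishart}

Write $T=ZZ^T$, where $Z$ is $p\times m$ with independent rows $x_j^T$ and $x_j\sim\NN(0,d_jI_m)$. Let $K=(I_m+Z^TZ)^{-1}$, so that $ZK^kZ^T=MR^{k-1}$ for $k\geq1$ and $\tr K=m-a$.

Fix an index $i$ and denote $x=x_i$, $r=R_{ii}$ and $s=M_{ii}=1-r$. A prime marks a quantity computed after deleting row $i$ of $Z$. The Sherman--Morrison formula gives
\begin{align}\label{eq_loo}
r=\frac{1}{1+x^TK'x},\qquad M_{ij}=r\,x_j^TK'x,\qquad J:=a-a'=r\,x^TK'^2x\in[0,s].
\end{align}
When conditioning on $Z'$, we use coordinates of $\mathbb{R}^m$ in which $K'=\diag(k_1,..,k_m)$, where $0<k_l\leq1$. We write $x(l)$ for the coordinates of $x$.

\begin{proof}[Proof of lemma \ref{lemma_stein}]
Suppose the matrix function $F(T)$ has differential $dF=\sum_\alpha A_\alpha\,dT\,B_\alpha$ with symmetric $A_\alpha$. Gaussian integration by parts in each column of $Z$ gives
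$$
\E[wTF] \ = \ D\,\E\Big[w\Big\{mF+\sum_\alpha\big(A_\alpha TB_\alpha+\tr(A_\alpha T)B_\alpha\big)\Big\}+2(\nabla w)TF\Big].
$$
For $F=R$ we have $dR=-R\,dT\,R$, and the sum over $\alpha$ equals $-MR-aR$. This is (\ref{eq_stein1}). For $F=R^2$ the sum equals $-2MR^2-aR^2-(a-b)R$. Subtracting the two identities and using $R-R^2=MR$ yields (\ref{eq_stein2}).
\end{proof}

\begin{proof}[Proof of lemma \ref{lemma_order}]
Let $i\neq j$. A rotation of rows $i,j$ of $Z$ preserves Lebesgue measure and conjugates $\Phi$. Make this change of variables in the integral $\E\Phi_{ij}$ and differentiate in the angle at zero, to get
$$
\E[\Phi_{ii}-\Phi_{jj}] \ = \ (d_j^{-1}-d_i^{-1})\,\E[T_{ij}\Phi_{ij}].
$$
It remains to show $\E[T_{ij}\Phi_{ij}]\geq0$. Condition on $Z'$. From $K=K'-K'xx^TK$ we obtain $(K^kx)(l)=c_l^{(k)}x(l)$, where
$$
c_l^{(0)}=1,\qquad c_l^{(k)}=k_l\big(c_l^{(k-1)}-x^TK^kx\big).
$$
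In particular $c_l^{(1)}=k_lr$. Both $c_l^{(1)}$ and $x^TK^2x=(MR)_{ii}$ lie in $[0,r]$, so $|c_l^{(2)}|\leq c_l^{(1)}$. Also $c_l^{(3)}\leq k_lc_l^{(2)}$. The assumptions on the weights now give
$$
c_l \ := \ w_1c_l^{(1)}+w_2c_l^{(2)}-w_3c_l^{(3)} \ \geq \ w_1c_l^{(1)}+(w_2-k_lw_3)c_l^{(2)} \ \geq \ 0.
$$
Changing the sign of a coordinate of $x$ conjugates $Z^TZ=Z'^TZ'+xx^T$ by the same sign change. It therefore preserves the eigenvalues of $T$, the numbers $x^TK^kx$, and all the $c_l$. Since $T_{ij}=\sum_lx_j(l)x(l)$ and $\Phi_{ij}=\sum_lc_lx_j(l)x(l)$, the cross terms vanish in expectation and
$$
\E[T_{ij}\Phi_{ij}\,|\,Z'] \ = \ \sum_lx_j(l)^2\,\E[c_lx(l)^2\,|\,Z'] \ \geq \ 0,
$$
as required.
\end{proof}

\begin{proof}[Proof of lemma \ref{lemma_row}]
Since $R_{ij}=-M_{ij}$ for $j\neq i$,
\begin{align}\label{eq_gii}
G_{ii} \ = \ Ld_i\,\E[1-r^2]-\E s^2-\sum_{j\neq i}(1+Ld_j)\,\E M_{ij}^2.
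\end{align}
Note that $L\leq m$, and denote $v=W-1=(a+\min\{a,1\})/(m-1-a)$.

\textit{The off-diagonal terms.} Let $\phi=\E[r^2|Z']$. By sign symmetry, $\E[r^2xx^T|Z']$ is diagonal. Its entries are at most $d_i\phi$ by Chebyshev's association inequality, because $r$ decreases in each $x(l)^2$. From (\ref{eq_loo}) and $\|K'x_j\|^2=(M'R')_{jj}$ we get
$$
\sum_{j\neq i}(1+Ld_j)\,\E M_{ij}^2 \ \leq \ d_i\,\E\big[\phi\{a'-b'+L\tr(D'M'R')\}\big].
$$
Now $\phi=\E(1+d_i\sum_lk_l\zeta_l^2)^{-2}$, the expectation being over independent standard normal $\zeta_l$. This is a smooth symmetric function of the eigenvalues of $T'$, nondecreasing in each and with bounded gradient. The same holds for $w=\phi/(m-1-b')$, since $b'\leq p-1\leq m-3$. Hence $\nabla w$ is positive semidefinite and commutes with $T'$. Apply (\ref{eq_stein2}) to $T'$ with this weight and take the trace. All terms on the right are nonnegative, and keeping the first gives
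$$
\E[\phi\tr(D'M'R')] \ \leq \ \E\Big[\frac{\phi\,b'}{m-1-b'}\Big].
$$
As $a'\leq a$, we have $b'\leq\min\{a,a^2\}$. Therefore
$$
\frac{Lb'}{m-1-b'}-b' \ \leq \ \frac{b'+b'^2}{m-1-b'} \ \leq \ av.
$$
Replacing $\phi$ by $r^2$ inside the expectation, and then using this bound, we conclude
\begin{align}\label{eq_off}
\sum_{j\neq i}(1+Ld_j)\,\E M_{ij}^2 \ \leq \ d_i\,\E[a'r^2+avr].
\end{align}

\textit{The diagonal term.} Write $s^2=uf(u)$, where $u=x^TK'x$ and $f(u)=u/(1+u)^2=sr$. The derivative of $f$ is $r^2(r-s)$. Integration by parts in $x$ gives
\begin{align}\label{eq_diag}
\E s^2 \ = \ d_i\,\E\big[(m-a')sr+2Jr(r-s)\big].
\end{align}

\textit{Combining the terms.} Since $a=a'+J$ and $J(r-s)\leq s$,
\begin{align*}
(m-a')sr+2Jr(r-s)+a'r^2 \ &= \ msr+(a+J)r(r-s)\\ &\leq \ (m+1)sr+ar(r-s).
\end{align*}
Furthermore $r(r-s)=1-s(1+2r)$. From $m+1=2L-N$ and $L-N\geq1$ we also have
$$
L(1-r^2)-(m+1)sr \ = \ Ns+(L-N)s^2 \ \geq \ Ns+s^2.
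$$
Substituting (\ref{eq_off}) and (\ref{eq_diag}) in (\ref{eq_gii}) thus yields
$$
G_{ii}/d_i \ \geq \ \E\big[Ns-a+s(a+s+2ar)-avr\big].
$$
The quantity $s+2ar$ is a convex combination of $1$ and $2a$, so it is at least $\min\{a,1\}$. Hence
$$
s(a+s+2ar)-avr \ \geq \ vs(m-1-a)-avr \ = \ v\big((m-1)s-a\big) \ \geq \ v(Ns-a).
$$
We arrive at $G_{ii}/d_i\geq\E[W(Ns-a)]=N\nu_i-\sum_j\nu_j$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop_variance}]
Take $i=1$ and write $x=\sqrt{d_1}\,\zeta$. By (\ref{eq_loo}) the ratio equals
$$
\frac{\E(RDR)_{11}}{d_1} \ = \ \E\Big[r^2\Big(1+\sum_{j\neq1}d_j(x_j^TK'\zeta)^2\Big)\Big].
$$
As $d_1\downarrow0$ this increases to $1+\E\tr(D'M'R')>1$. Next let $\Omega\geq p$ and $D'=tI$, so that $T'=tS$ with $S\sim\WW_{p-1}(m,I)$ invertible. As $t\uparrow\infty$, the trace $\tr(D'M'R')=\tr\big(S(I/t+S)^{-2}\big)$ increases to $\tr S^{-1}$. The mean of $\tr S^{-1}$ is $(p-1)\E[1/\chi^2_{m-p+2}]$, which equals $(p-1)/(m-p)$ if $m>p$ and is infinite otherwise.

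Finally, fix $D$ with $\E(RDR)_{11}>d_1$, and take $Q=\diag(1,\epsilon,..,\epsilon)$ with $\epsilon$ so small that $\tr\big(Q(D-\E[RDR])\big)<0$. By (\ref{eq_gain}), $\tr(QG)<0$ for every $L$.
\end{proof}

\section{Proofs for Heterogeneous Folds}\label{appendix_hetero}

Denote $\rho=\Omega/(\Omega-1)$, $R=(I+\hat C)^{-1}$ and $M=I-R$. The risk of OLS minus that of 2REG is $\E g$, where
$$
g \ = \ e^T(I-R^2)e-\tr M^2.
$$

\begin{proof}[Proof of theorem \ref{thm_hetero}, part 1]
\textit{Sufficiency.} By conditioning we may assume $\xi_\omega=\epsilon_\omega u_\omega$, with fixed vectors $u_\omega$ and independent uniform signs $\epsilon_\omega$. Let $A=\rho\sum_\omega u_\omega u_\omega^T$. Restrict to the range of $A$, of dimension at most $p$, and choose a basis in which $A=\diag(s_l/r_l)$, where $0<s_l<1$ and $r_l=1-s_l$.

Write $\sqrt\rho\,e=A^{1/2}z$. Then $z=U\epsilon$ with $UU^T=I$, so $\E z_l^2=1$ and $\|z\|^2\leq\Omega$. Also $\hat C=A-A^{1/2}zz^TA^{1/2}/\Omega$. Define
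$$
t=\frac1\Omega\sum_ls_lz_l^2<1,\qquad q=\frac1\Omega\sum_ls_lr_lz_l^2,\qquad \sigma=\sum_ls_l^2.
$$
By Cauchy--Schwarz $t^2\leq t-q$, that is $q\leq t(1-t)$. Let $f$ be the vector with entries $\sqrt{s_lr_l}\,z_l$. The Sherman--Morrison formula gives $R=\diag(r_l)+ff^T/(\Omega(1-t))$ and $\sqrt\rho\,Re=f/(1-t)$. Hence
\begin{align}\label{eq_bias}
\tr M^2 \ = \ \sigma-\frac{2\sum_ls_l^2r_lz_l^2}{\Omega(1-t)}+\frac{q^2}{(1-t)^2} \ \leq \ \sigma-\frac2\Omega\sum_ls_l^2r_lz_l^2+t^2,
\end{align}
and
\begin{align}
\rho\,e^T(I-R^2)e \ &= \ \sum_l\Big(\frac{s_l}{r_l}-s_lr_l\Big)z_l^2-\Omega q\,\frac{t(2-t)}{(1-t)^2}\notag\\
&\geq \ \sum_l\Big(2s_l^2+\frac{s_l^3}{r_l}\Big)z_l^2-2\Omega t^2-\frac{\Omega t^3}{1-t}.\label{eq_reduction}
\end{align}
To take expectations we use, for symmetric $F,B$,
$$
\E[\epsilon^TF\epsilon\cdot\epsilon^TB\epsilon] \ = \ \tr F\tr B+2\tr(FB)-2\sum_\omega F_{\omega\omega}B_{\omega\omega}.
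$$
Take $F=B=U^T\diag(s_l)U$. Since $\sum_\omega F_{\omega\omega}^2\geq(\tr F)^2/\Omega$ and $(\tr F)^2\leq p\sigma$,
\begin{align}\label{eq_theta}
\Omega^2\,\E t^2 \ \leq \ \theta\sigma,\qquad \theta=p+2-2p/\Omega.
\end{align}
The same formula gives $\E[z_l^2\|z\|^2]\leq p+2$. By H\"older's inequality and $\|z\|^2\leq\Omega$, we have $t^k\leq\Omega^{-2}\|z\|^2\sum_ls_l^kz_l^2$ for $k\geq3$. Summing over $k$,
$$
\E\frac{\Omega t^3}{1-t} \ \leq \ \frac{p+2}{\Omega}\sum_l\frac{s_l^3}{r_l}.
$$
Combining these bounds, and using $s_l^3\leq s_l^3/r_l$, we obtain
\begin{align}\label{eq_symmetric}
\rho\,\E g \ \geq \ \frac{\psi(\Omega)}{\Omega(\Omega-1)}\,\sigma+\frac{\Omega-p-2-2\rho}{\Omega}\sum_l\frac{s_l^3}{r_l},
\end{align}
where
$$
\psi(\Omega) \ = \ \Omega^2-(2\Omega-1)\theta \ = \ \Omega^2-2(p+2)\Omega+5p+2-2p/\Omega.
$$
The function $\psi$ increases for $\Omega\geq p+2$, and $\psi(2p+2)=p-2-p/(p+1)>0$. If $\Omega\geq2p+2$, then also $\Omega-p-2\geq3>2\rho$. Both terms in (\ref{eq_symmetric}) are therefore nonnegative.

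\textit{Necessity.} If $\Omega\leq p$, take orthonormal $u_\omega$. Then $e$ is orthogonal to each $\xi_\omega-e/\Omega$, so $Re=e$ and $g=-\tr M^2<0$.

If $p<\Omega\leq2p+1$, then $\psi(\Omega)<0$, because the convex quadratic $\psi(\Omega)+2p/\Omega$ is negative at $p$ and at $2p+1$. Take for $u_\omega$ a tight frame of $\mathbb{R}^p$ with vectors of equal length, which exists by the Schur--Horn theorem. All $s_l$ equal a common value $s$, and (\ref{eq_theta}) is an equality. Scale the frame so that $s\to0$. Then (\ref{eq_bias}) and (\ref{eq_reduction}) are equalities up to $O(s^3)$, and
$$
\rho\,\E g \ = \ \frac{\psi(\Omega)}{\Omega(\Omega-1)}\,ps^2+O(s^3),
$$
which is negative for small $s$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm_hetero}, part 2]
Let $\pi=1/40$, $k=1700$ and $p_0=k/\pi$. For $\Omega<p_0$, the orthonormal example above applies. Otherwise take orthonormal $v_0,..,v_{p_0}$ and independent Bernoulli variables $B_\omega$ with mean $\pi$, and define
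$$
\xi_\omega \ = \ (B_\omega-\pi)(v_\omega+k^{-1/4}v_0),\qquad \omega=1,..,p_0.
$$
Set the remaining $\xi_\omega$ to zero. With $S=\sum_\omega\xi_\omega\xi_\omega^T$ we have $S-ee^T/\Omega\preceq\hat C\preceq2S$.

We first bound the variance reduction. Note that $I-R^2\preceq2M$ and $e^TMe=\min_f\{\|e-f\|^2+f^T\hat Cf\}$. Choose
$$
f \ = \ \sum_{\omega=1}^{p_0}(B_\omega-\pi)v_\omega-(1-\pi)k^{1/4}v_0.
$$
Then $|f^T\xi_\omega|=|(B_\omega-\pi)(B_\omega-1)|\leq\pi$, so $f^T\hat Cf\leq2\pi^2p_0=k/20$. The vector $e-f$ is a multiple of $v_0$, and $\E\|e-f\|^2\leq2\sqrt k$. Hence
$$
\E[e^T(I-R^2)e] \ \leq \ 4\sqrt k+k/10.
$$
As for the bias, the vectors $\xi_\omega$ with $B_\omega=1$ have Gram matrix at least $(1-\pi)^2I$. Thus $S$ has at least $\sum_\omega B_\omega$ eigenvalues of size $(1-\pi)^2$ or more, and by interlacing $\hat C$ has at least $\sum_\omega B_\omega-1$ of them. Each contributes more than $1/5$ to $\tr M^2$. Altogether $\E g\leq4\sqrt k+k/10-(k-1)/5<0$.
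\end{proof}

\end{document}
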